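# A SHORT PROOF OF THE LIU–WU THEOREM ON WEAKLY SHARP SOLUTIONS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the primal and dual gap functions of a variational inequality satisfy $g\ge G$ on $\mathbb R^n$ and that $g+G$ is Gâteaux differentiable on the solution set. We give a short proof that an error bound for $g+G$ implies weak sharpness, and that the converse holds if the primal and dual solution sets coincide. Liu and Wu proved this assuming also that, on the solution set, $g+G$ is locally Lipschitz and the underlying mapping is constant. Our proof needs neither assumption. It consists of two applications of Fermat's rule and one projection.

**Key words:** *variational inequality, gap functions, Gâteaux differentiability, weakly sharp solution, error bound, Fermat's rule.*

**Mathematics Subject Classification:** *90C33, 49J52.*

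## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. The associated *variational inequality problem* and its *dual problem* have the solution sets

$$C^*:=\{x\in C:\langle F(x),c-x\rangle\ge0\ \text{ for all }c\in C\},$$

$$C_*:=\{x\in C:\langle F(c),c-x\rangle\ge0\ \text{ for all }c\in C\}.$$

As in [7], both sets are taken to be nonempty. The set $C_*$ is closed and convex, since it is cut out of $C$ by affine inequalities.

The *primal* and *dual gap functions* are

$$g(x):=\sup_{c\in C}\langle F(x),x-c\rangle,\qquad G(x):=\sup_{c\in C}\langle F(c),x-c\rangle\qquad(x\in\mathbb R^n).$$

Both are nonnegative on $C$, as the choice $c=x$ shows. Their zeros in $C$ form the sets $C^*$ and $C_*$, respectively.

Let $B$ be the closed unit ball. For a nonempty set $A\subseteq\mathbb R^n$ put $d_A(x):=\inf_{y\in A}\|x-y\|$ and $A^\circ:=\{u:\langle u,v\rangle\le0\text{ for all }v\in A\}$. The *normal cone* to $A$ at $x\in A$ and the *tangent cone* to $C$ at $x\in C$ are

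$$N_A(x):=(A-x)^\circ,\qquad T_C(x):=[N_C(x)]^\circ .$$

Burke and Ferris [3] characterized weak sharp minima of differentiable convex programs by means of these cones, and Patriksson [10] carried their condition over to variational inequalities. Marcotte and Zhu [8] showed that it is equivalent to an error bound for $G$ when $C$ is compact and $F$ is continuous and pseudomonotone$^+$. Under differentiability and Lipschitz assumptions on the gap function, related results were obtained for $G$ by Wu and Wu [12], for $g$ and $g+G$ by Liu and Wu [6, 7], and for $g+\lambda G$ by Liu [5]. Al-Homidan, Ansari and Nguyen [1] gave characterizations that involve no gap function.

Our aim is to simplify the proof of the main theorem of Liu and Wu [7, Theorem 4.3]. Its principal step derives weak sharpness from an error bound, by an argument that goes back to [8] and recurs in [1, 11]. One separates a point from the solution set by a hyperplane, approximates a tangent vector by a sequence of feasible directions, estimates distances to the hyperplane, and passes to the limit along the varying directions. In [7] this limit is justified by the Lipschitz assumption.

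We replace that construction by one observation. The error bound gives the gap function an affine minorant on $C$ that touches it at a solution, so Fermat's rule produces a normal vector to $C$. Pairing this vector with the tangent vector finishes the step.

The idea comes from the theory of weak sharp minima, where it appears as the inclusion $\alpha B\cap N_S(s)\subseteq\partial f(s)+N_C(s)$ for the set $S$ of minimizers of $f$ over $C$. See Burke and Ferris [3] and Burke and Deng [2] for convex functions, and Mordukhovich, Nam and Yen [9] and also [4, Section 5] for Fréchet subdifferentials. Our contribution is to notice that an elementary form of it, valid under Gâteaux differentiability alone, gives the theorem of [7] directly. No result of these papers is assumed below.

Section 2 computes the gradient of the gap function at a solution. Section 3, which the proofs do not use, shows that the Lipschitz assumption of [7] is a real restriction. Section 4 proves the theorem and its counterpart for $C_*$.

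## 2 Gâteaux Differentiability of Gap Functions

A function $h:\mathbb R^n\to(-\infty,+\infty]$ is *Gâteaux differentiable* at $s$ if $h(s)$ is finite and there is a vector $\nabla h(s)$ such that

$$\lim_{t\to0}\frac{h(s+tv)-h(s)}{t}=\langle\nabla h(s),v\rangle\quad\text{for all }v\in\mathbb R^n.$$

We use Fermat's classical rule in the following form.

**Lemma 2.1.** *Let $X\subseteq\mathbb R^n$ be convex, and let $h$ vanish and be Gâteaux differentiable at $s\in X$. If $a\in\mathbb R^n$ satisfies $\langle a,x-s\rangle\le h(x)$ for all $x\in X$, then $a-\nabla h(s)\in N_X(s)$.*

*Proof.* For $x\in X$ and $0<t\le1$ the point $s+t(x-s)$ lies in $X$, so $\langle a,x-s\rangle\le h(s+t(x-s))/t$. Letting $t\downarrow0$ gives $\langle a-\nabla h(s),x-s\rangle\le0$. □

From now on write $S:=C^*\cap C_*$. To treat $(g+G)/2$ and $G$ at once, we consider any function $h$ with the following property.

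**(H)** *$S$ is nonempty, $h\ge G$ on $\mathbb R^n$, and $h$ vanishes and is Gâteaux differentiable at each point of $S$.*

**Proposition 2.2.** *Under (H), $F$ takes a single value $p$ on $C^*$, and $\nabla h(s)=p$ for all $s\in S$.*

*Proof.* Let $s\in S$ and $y\in C^*$. Since $\langle F(y),s-y\rangle\ge0$,

$$\langle F(y),x-s\rangle\le\langle F(y),x-y\rangle\le G(x)\le h(x)\quad\text{for all }x\in\mathbb R^n.$$

Lemma 2.1 with $X=\mathbb R^n$, for which $N_X(s)=\{0\}$, gives $F(y)=\nabla h(s)$. Both assertions follow, as $s$ and $y$ are arbitrary. □

**Remark 2.3.** For $h=G$ this is contained in [13, Theorem 2.3]. For $h=(g+G)/2$ with $g\ge G$, the identity $\nabla h(s)=F(s)$ is [7, Proposition 2.7].

## 3 Locally Lipschitz Property of $g+G$

The local Lipschitz property does not follow from the other assumptions of [7, Theorem 4.3], even for continuous $F$.

**Example 3.1.** Let $C=[0,1]$ and

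$$F(x)=\begin{cases}1&\text{for }x\le0;\\ 1+x\sin^2\dfrac{\pi}{2x^2}&\text{for }0<x<1;\\ 2&\text{for }x\ge1.\end{cases}$$

Since $F>0$, we have $C^*=C_*=\{0\}$ and $g(x)=xF(x)$. Let $x\le1$ and $c\in C$. Then $1\le F(c)\le1+c$, so

$$F(c)(x-c)\le\max\{x-c,\ (1+c)(x-c)\}\le x,$$

with equality at $c=0$. Thus $G(x)=x\le g(x)$ for $x\le1$, while $G(x)\le2x=g(x)$ for $x\ge1$.

The sum $g+G$ equals $2x$ for $x\le0$ and $2x+x^2\sin^2\frac{\pi}{2x^2}$ for $0<x<1$. It is differentiable at $0$ and satisfies $g+G\ge2d_{\{0\}}$ on $C$. However, its derivative is unbounded on every interval $(0,\varepsilon)$, so it is not Lipschitz near $0$.

## 4 Weak Sharpness of $C^*$ and $C_*$

We use the notion of weak sharpness from [7, Definition 4.1]. It involves the cone

$$K:=\bigcup_{s\in S}\big[T_C(s)\cap N_{C^*\cup C_*}(s)\big],\qquad\text{whose polar is}\qquad K^\circ=\bigcap_{s\in S}\big[T_C(s)\cap N_{C^*\cup C_*}(s)\big]^\circ .$$

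**Definition 4.1.** The set $C^*$ (respectively $C_*$) is *weakly sharp* if $-F(x)\in\operatorname{int}K^\circ$ for every $x\in C^*$ (respectively every $x\in C_*$).

For $\alpha>0$ we have $\max_{u\in B}\langle\alpha u-p,v\rangle=\alpha\|v\|-\langle p,v\rangle$. Hence $-p+\alpha B\subseteq K^\circ$ means exactly that

$$\langle p,v\rangle\ge\alpha\|v\|\quad\text{for all }v\in K.\tag{4.1}$$

So if $F\equiv p$ on $C^*$, then $C^*$ is weakly sharp if and only if (4.1) holds for some $\alpha>0$.

**Theorem 4.2.** *Assume (H), let $p$ be the value of $F$ on $C^*$, and let $\alpha>0$.*

*(i) If $\alpha d_S\le h$ on $C$, then (4.1) holds.*

*(ii) If $C^*=C_*$ and (4.1) holds, then $\alpha d_S\le G\le h$ on $C$.*

*Proof.* (i) Let $s\in S$ and let $v\in T_C(s)\cap N_{C^*\cup C_*}(s)$ be a unit vector. For $x\in C$ and $y\in S$, normality of $v$ gives $\langle v,x-s\rangle\le\langle v,x-y\rangle\le\|x-y\|$. Therefore

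$$\langle\alpha v,x-s\rangle\le\alpha d_S(x)\le h(x)\quad\text{for all }x\in C.$$

Lemma 2.1 with $X=C$ and Proposition 2.2 yield $\alpha v-p\in N_C(s)$. Since $v\in T_C(s)=[N_C(s)]^\circ$, we get $\langle\alpha v-p,v\rangle\le0$, that is, $\langle p,v\rangle\ge\alpha$. Now (4.1) follows by homogeneity.

(ii) Here $S=C^*\cup C_*=C_*$ is closed and convex. Let $x\in C$ and let $s$ be its projection onto $S$. Then $x-s\in T_C(s)\cap N_S(s)\subseteq K$, so

$$\alpha d_S(x)=\alpha\|x-s\|\le\langle p,x-s\rangle=\langle F(s),x-s\rangle\le G(x)\le h(x).\qquad\square$$

The next statement is [7, Theorem 4.3] with the Lipschitz assumption deleted and the constancy of $F$ moved from the hypotheses to the conclusion.

**Theorem 4.3.** *Let $g\ge G$ on $\mathbb R^n$ and let $g+G$ be Gâteaux differentiable on $C^*$. Then $F$ is constant on $C^*$. If*

$$\alpha\,d_{C^*\cap C_*}(x)\le(g+G)(x)\quad\text{for all }x\in C\tag{4.2}$$

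*holds for some $\alpha>0$, then $C^*$ is weakly sharp. The converse is true when $C^*=C_*$.*

*Proof.* On $C^*$ we have $0\le G\le g=0$. Thus $S=C^*$, and $h:=(g+G)/2$ satisfies (H). Apply Proposition 2.2 and Theorem 4.2. □

**Remark 4.4.** The projection argument in Theorem 4.2(ii) is the standard one, used in [1, 7, 8]. The saving lies in part (i). There $h$ is differentiated only along fixed segments of $C$, and the tangency of $v$ is used afterwards, through polarity. Hence $v$ never has to be approximated, and no Lipschitz condition is needed.

The same argument proves [7, Theorem 4.5] without its assumptions that $g$ is subdifferentiable and $g+G$ is locally Lipschitz on $C_*$.

**Theorem 4.5.** *Let $g\le G$ on $C$ and let $G$ be Gâteaux differentiable on $C_*$. If (4.2) holds for some $\alpha>0$, then both $C^*$ and $C_*$ are weakly sharp.*

*Proof.* On $C_*$ we have $0\le g\le G=0$. Thus $S=C_*\subseteq C^*$, and $h:=G$ satisfies (H). By (4.2), $\frac\alpha2d_S\le G$ on $C$, so Theorem 4.2(i) shows that $C^*$ is weakly sharp. Since $C_*\subseteq C^*$, so is $C_*$. □

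## 5 Conclusion

The theorem of Liu and Wu rests on two affine minorants of the gap function. One is valid on $\mathbb R^n$ and identifies the gradient at a solution. The other is valid on $C$ and turns the error bound into weak sharpness. Fermat's rule handles both, and a projection gives the converse when $C^*=C_*$. The only assumptions on $g$ and $G$ that remain are $g\ge G$ on $\mathbb R^n$ and the Gâteaux differentiability of $g+G$ on $C^*$.
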